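# The Privacy of SGD's Own Noise: Sharp Rényi Bounds for Heavy-Tailed Mini-Batch Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable-driven dynamics are a common model of stochastic gradient descent (SGD), and they were recently shown to be differentially private. Those guarantees concern noise drawn independently of the data. The noise of SGD itself is a random subset sum of training gradients, and an adversary who knows the other records knows the possible summands. We determine how much privacy this noise provides.

We consider SGD with no added noise, in which every mini-batch gradient is rounded to a fine grid and published. In dimension $d$ with batch size $b$, we bound the privacy loss through the sublevel set of the symbol of the gradient noise at level $d/b$, up to logarithms in the level. For $\alpha$-stable gradient noise of scale $\sigma$, sensitivity $\mathcal S_g$, $n$ records and $T$ steps, the approximate Rényi loss of order $\beta$ is
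$$\widetilde{\mathcal O}\Big(\beta\,\frac{Tb\,\mathcal S_g^2}{n^2\sigma^2}\Big(\frac db\Big)^{2/\alpha-1}\Big).$$
A sparse-recovery attack matches this rate, and no privacy remains when $b\le d$. Modelling the noise by independent stable increments therefore understates the loss by a factor of about $d^{2/\alpha-1}$. The upper bound needs no convexity, no moments, and no condition on the step size or the initialization. It holds for typical datasets, and an empirical version holds for arbitrary datasets after a public random reweighting.

## 1 Introduction

**Setup.** Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a law $\mu_z$ on a data space $\mathcal Z$, and let $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a loss. Let $\Omega_0,\Omega_1,\dots$ be independent uniform subsets of $\{1,\dots,n\}$ of size $b$. We study the recursion
$$w_{k+1}=\Pi_{\mathcal C}\big(w_k-\eta\,[\widehat g_S(w_k,\Omega_k)]_h\big),\qquad \widehat g_S(w,\Omega):=\frac1b\sum_{j\in\Omega}\nabla\ell(w,z_j).\tag{1}$$
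Here $\Pi_{\mathcal C}$ is the projection onto a closed convex set, and $[x]_h:=h\lfloor x/h\rfloor$ rounds each coordinate. The mesh $h$ may be as small as $n^{-100}$. The choice of the batches is the only randomness in (1).

Şimşekli et al. (2019) observed that the fluctuations of $\widehat g_S$ can be heavy-tailed, and proposed to model SGD by an SDE driven by an $\alpha$-stable process. This is one motivation for studying the differential privacy (DP) of such SDEs. It raises a question about the algorithm itself: *how much of the privacy of the model does SGD have?*

Three obstacles separate the two. Given $S$, the law of $\widehat g_S$ is finitely supported. Its atoms are known to the adversary. And when $b$ is comparable to $d$, or the tails are heavy, a Gaussian approximation is not available in general.

We let the adversary see all $T$ rounded gradients. We also let each $w_k\in\mathcal C$ be an arbitrary function of the earlier answers, which covers (1), momentum and adaptive methods. The law of the $T$ answers is denoted by $\mathcal A(S)$.

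**Related works.** For injected stable noise, Şimşekli et al. (2024) proved $(0,\delta)$-DP without clipping. Dupuis et al. (2025) obtained Rényi DP (RDP) bounds under finite sensitivity and regularity assumptions, by comparing a non-local Dirichlet form with a local one. Their paper is the starting point of this one. A comparison in the same spirit appears in our proof, with the Lévy measure replaced by the empirical law of gradient differences.

Hyland and Tople (2019) asked whether the randomness of SGD gives privacy, and studied the question experimentally. Zhang et al. (2024) proved RDP when the sampling weights are replaced by Gaussian variables, and noted that the finite support of true mini-batch sampling obstructs DP. Leemann et al. (2023) bounded membership inference for noiseless SGD through a Gaussian approximation. In their work, as in noiseless privacy (Bhaskar et al., 2011), the adversary does not know the other records.

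The closest result for an informed adversary is due to Liu et al. (2021). They showed that a subsampled histogram is private on typical datasets over a finite data space whose values all have non-negligible probability. They also showed that the *exact* subsampled average of continuous data is not private, so some rounding in (1) is necessary. A histogram of rounded gradients has exponentially many cells in $d$, whereas our results need $b$ and $n$ to be only nearly linear in $d$.

| Result | Noise | Released | Guarantee |
|---|---|---|---|
| Şimşekli et al. (2024) | injected, stable | last iterate | $\delta=\mathcal O(d^{(1+\alpha)/2}/n)$ |
| Dupuis et al. (2025) | injected, stable | last iterate | $\kappa=\mathcal O\big(\beta d^{1-\alpha/2}\mathcal S_g^2t/(n^2\sigma_\alpha^\alpha R^{2-\alpha})\big)$, $R$ unspecified |
| Theorems 5 and 7 | mini-batch, general | all iterates | $\kappa=\mathcal O(\beta Tb\mathcal S^2/n^2)$ |
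| Corollary 6, Theorem 8 | mini-batch, stable | all iterates | $\mathcal S^2\approx(\mathcal S_g/\sigma)^2(d/b)^{2/\alpha-1}$, sharp up to logarithms |
| Theorem 9 | mini-batch, $b\le d$ | one gradient | $\delta\ge b/n$ for every $\varepsilon$ |

*Table 1: Simplified statements. The first two rows are worst-case guarantees. Our upper bounds hold for typical or non-degenerate datasets.*

### 1.1 Contributions

- **A general guarantee.** Theorem 5 bounds the privacy loss of the whole trajectory for gradient noise without lattice structure, however heavy-tailed or anisotropic. The sensitivity is measured in a norm determined by the noise.
- **Arbitrary datasets.** Theorem 7 removes both the i.i.d. and the non-lattice assumptions. It only requires that each record receive a random weight, which may be published.
- **A matching attack.** Theorem 8 gives a lower bound of the same form for every Gaussian scale mixture. For stable noise, this determines the dependence on $n,T,b,d$ and $\alpha$ up to logarithms, and up to constants when $\alpha=2$.
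- **A batch-size threshold.** Theorems 5 and 9 place the onset of privacy at $b\approx d$, up to logarithms.

The intuition is as follows. One answer carries about $d$ bits, up to logarithms, so it can identify about $d$ members of the batch. The adversary does best by identifying the $d$ largest gradients and subtracting them. Only the remaining gradients act as noise.

The proofs use several known ideas. Deducing approximate invariance from slow entropy growth goes back to Kaimanovich and Vershik (1983); see also Benjamini et al. (2015). Splitting off a uniform component follows Nummelin (1978), and integrating by parts on such a component follows Bally and Caramellino (2016). Impagliazzo and Naor (1996) showed that random subset sums equidistribute in finite groups. The attack adapts sparse recovery (Candès et al., 2006). The new ingredient is Proposition 3, a shift estimate for Bernoulli sums that loses no factor of the dimension.

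**Organization of the paper.** Section 2 gives the definitions. Section 3 proves the main theorem and applies it to heavy tails. Section 4 treats arbitrary datasets, and Section 5 states the lower bounds. The remaining proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1,\|\cdot\|_2$ for Lebesgue norms. The letters $c,C$ denote positive absolute constants, which may change from line to line. The letter $\gamma$ denotes a standard Gaussian vector, and the $\epsilon_j$ are independent fair $\{0,1\}$-valued coins. The dataset $S^{i,z}$ is $S$ with its $i$-th record replaced by $z$.

## 2 Preliminaries

### 2.1 Approximate Rényi privacy

Let $\mathrm R_\beta(P,Q)=\frac1{\beta-1}\log\int(\mathrm dP/\mathrm dQ)^\beta\,\mathrm dQ$. The laws $\mathcal A(S)$ have finite supports that vary with $S$, so their Rényi divergences can be infinite. We use an approximate notion, in the spirit of Bun and Steinke (2016).

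**Definition 1.** Two laws $P,Q$ are *$(\beta,\kappa,\delta)$-close* if there are laws $\widetilde P,\widetilde Q$ with
$$\mathrm{TV}(P,\widetilde P)\le\delta,\qquad \mathrm{TV}(Q,\widetilde Q)\le\delta,\qquad \max\{\mathrm R_\beta(\widetilde P,\widetilde Q),\mathrm R_\beta(\widetilde Q,\widetilde P)\}\le\kappa .$$

By the conversion lemma of Mironov (2017), this gives $P(E)\le e^\varepsilon Q(E)+(2+e^\varepsilon)\delta$ for every event $E$, with $\varepsilon=\kappa+\log(1/\delta)/(\beta-1)$. By Pinsker's inequality, it also gives
$$\mathrm{TV}(P,Q)\le\sqrt{\kappa/2}+2\delta.\tag{2}$$

A dataset of identical records produces no noise, so (1) has no worst-case guarantee. Our statements are of the typical-dataset kind (Hall et al., 2013) or the per-instance kind (Wang, 2019). In both cases the adversary knows all the other records.

### 2.2 The symbol of the gradient noise

For independent $z,z'\sim\mu_z$, define the *symbol*
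$$\psi_w(\xi):=\mathbb E\big[1-\cos\langle\xi,\nabla\ell(w,z)-\nabla\ell(w,z')\rangle\big]=1-\big|\mathbb E\,e^{\mathrm i\langle\xi,\nabla\ell(w,z)\rangle}\big|^2 .$$
It is the characteristic exponent of the compound Poisson process whose jumps are gradient differences.

**Definition 2.** Let $\psi\ge0$ be even and continuous with $\psi(0)=0$. Let $p\in(0,1)$ be such that $\{\psi\le p\}$ is bounded. The *noise norm at level $p$* is
$$\|v\|_{\psi,p}:=p^{-1/2}\sup\{\langle\xi,v\rangle:\ \psi(\xi)\le p\}.$$

Take $p\le1/2$. For Gaussian noise with covariance $\Sigma$, this norm is comparable to $\|\Sigma^{-1/2}v\|$ at every level. For rotationally invariant $\alpha$-stable noise of scale $\sigma$, we have $\psi(\xi)=1-e^{-2\|\sigma\xi\|^\alpha}$. Hence, with constants depending on $\alpha$,
$$\|v\|_{\psi,p}\asymp p^{1/\alpha-1/2}\,\|v\|/\sigma.\tag{3}$$

## 3 Privacy of Mini-Batch Gradients

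### 3.1 Setup and assumptions

Fix $\delta,p\in(0,1)$. The constants in the first assumption enter the results only through a logarithm.

**Assumption 1 (Size).** The set $\mathcal C$ lies in a ball of radius $W$. There is a set $\mathcal Z_1$ with $\mu_z(\mathcal Z_1)\ge1-\delta/(2n)$ such that, for $z\in\mathcal Z_1$, the map $\nabla\ell(\cdot,z)$ is bounded by $G$ and $M$-Lipschitz on $\mathcal C$.

**Assumption 2 (Non-lattice noise).** There are $A\ge1$ and $\sigma>0$ such that, for all $w\in\mathcal C$:

1. $\psi_w(t\xi)\le A\,\psi_w(\xi)$ for all $\xi$ and all $t\in[0,1]$;
2. $\psi_w(\xi)>p$ whenever $\|\xi\|>1/\sigma$.

The first condition holds with $A=1$ for every stable law and every Gaussian scale mixture. It also holds with $A=1$ for least squares with Gaussian design and Gaussian errors. In that case $\langle\xi,\nabla\ell\rangle$ is a combination of two independent $\chi^2$ variables, so the modulus of its characteristic function decreases along rays.

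Heavy-tailed gradients are unbounded, so we measure the sensitivity on the records to be protected.

**Assumption 3 (Finite sensitivity).** There are a set $\mathcal Z_0$ with $\mu_z(\mathcal Z_0)\ge1/2$ and a number $\mathcal S>0$ such that
$$\|\nabla\ell(w,z)-\nabla\ell(w,z')\|_{\psi_w,p}\le\mathcal S\qquad\text{for all }w\in\mathcal C\text{ and }z,z'\in\mathcal Z_0 .$$

The proofs never use that $\nabla\ell$ is a gradient, so clipped gradients are allowed too. We set
$$N:=\frac{nT}{\delta}\Big(2+\frac{G+MW}{\min(\sigma,h)}\Big),\qquad\Lambda:=\log N .$$

### 3.2 A shift estimate for Bernoulli sums

We reduce a mini-batch to a sum $\sum_j\epsilon_ja_j$ of known vectors. Let $B\ge2$ be an absolute constant, fixed in Appendix B.3, and put
$$K:=\lceil1500\Lambda\rceil,\qquad m:=\Big\lfloor\frac b{8K}\Big\rfloor,\qquad\tau:=\frac{p}{10^5AB^3},\qquad\rho:=N^{-10}.$$
We work under the condition
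$$C_0\,A\,d\,\Lambda^2/p\ \le\ b\ \le\ n/8,\tag{4}$$
where $C_0$ is a large absolute constant. By increasing $C_0$, we can make both $N$ and $m\tau/(d\Lambda)$ as large as needed.

Split $\{1,\dots,b-1\}$ into groups $\mathcal G_1,\dots,\mathcal G_{2K}$ of size $m$ and a remainder $\mathcal G_0$, which has size at least $b/2$. We say that vectors $a_1,\dots,a_{b-1}$ *represent* $\psi$ if $\|a_j\|\le3N$ for all $j$, and if, for $0\le k\le2K$ and $\|\xi\|\le N^{12}$,
$$\frac{\psi(\xi)}B-\tau\ \le\ \psi^{(k)}(\xi):=\frac1{|\mathcal G_k|}\sum_{j\in\mathcal G_k}\big(1-\cos\langle\xi,a_j\rangle\big)\ \le\ B\psi(\xi)+\tau.\tag{5}$$

**Proposition 3.** Assume (4). Let $\psi$ be as in Definition 2 and satisfy Assumption 2 with $\sigma\ge1$. Let $(a_j)$ represent $\psi$, and let $f$ be the density of $\sum_j\epsilon_ja_j+\rho\sqrt{2K+1}\,\gamma$. Then, for every $v\in\mathbb R^d$ and every $\theta\ge\|v\|_{\psi,p}/\sqrt b$:

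(a) $\|\langle v,\nabla f\rangle\|_1\le C\theta$.

(b) If $C\theta\sqrt\Lambda\le1$, there is a function $F$ such that
$$|F|\le C\theta\sqrt\Lambda,\qquad\int F^2f\le C\theta^2,\qquad\|f(\cdot-v)-e^Ff\|_1\le N^{-8}.$$

*Proof.* See Appendix B.1. ∎

The Gaussian term is only a device of the proof. We will see that it almost never changes a rounded answer.

To apply the proposition, fix an index $i$. A *frame* is a uniformly random list $(i_j,i_j')_{j<b}$ of $2(b-1)$ distinct indices different from $i$. The indices that are neither in the frame nor equal to $i$ are called *spare*. We draw a batch as follows.

1. Draw a frame. From pair $j$, take $i_j$ if $\epsilon_j=1$ and $i_j'$ otherwise.
2. Add one more index $J$. It equals $i$ with probability $q:=b/n$, and is a uniform spare index otherwise.

By symmetry, the result is a uniform subset of size $b$. Given the frame and $J$, the sum of its gradients is a translate of $\sum_j\epsilon_ja_j(w)$, where
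$$a_j(w):=\nabla\ell(w,z_{i_j})-\nabla\ell(w,z_{i_j'}).$$
Call the frame *good* if $(a_j(w))$ represents $\psi_w$ for every $w\in\mathcal C$, and at least a quarter of the spare records lie in $\mathcal Z_0$. This property does not involve the $i$-th record.

**Lemma 4.** Suppose Assumptions 1–3 and (4) hold, with $\min(\sigma,h)=1$. With probability at least $1-\delta$ over $S$, for every $i$, a random frame is good with probability at least $1-N^{-4}$.

*Proof.* See Appendix B.2. ∎

### 3.3 Rényi privacy of the trajectory

**Theorem 5.** There is an absolute constant $C_0$ with the following property. Suppose Assumptions 1–3 and (4) hold, and $C_0\mathcal S\sqrt\Lambda\le\sqrt b$. Then, with probability at least $1-\delta$ over $S$, the following holds for every query rule, every index $i$, all $z,z'\in\mathcal Z_0$ and all
$$2\le\beta\le\frac{n}{C_0\,\mathcal S\sqrt{b\Lambda}}.$$
The laws $\mathcal A(S^{i,z})$ and $\mathcal A(S^{i,z'})$ are $(\beta,\kappa,\delta)$-close, with
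$$\kappa=C_0\,\beta\,\frac{Tb\,\mathcal S^2}{n^2}.$$

The range of orders always contains $[2,n/b]$. Condition (4) allows $p$ to be as small as $C_0Ad\Lambda^2/b$.

*Proof.* Rescale the gradients so that $\min(\sigma,h)=1$. This leaves $N$ and $\mathcal S$ unchanged. Fix a dataset as in Lemma 4, and put $\theta:=\mathcal S/\sqrt b$. In Steps 1 and 2, we fix a query $w$ and a good frame. Let $Y$ be the sum of the gradients in the batch, and let $\widetilde Y:=Y+\rho\sqrt{2K+1}\,\gamma$.

*Step 1: the Gaussian term is invisible.* Given $J$, the density of $\widetilde Y$ is a translate of $f$. A coordinate vector satisfies $\|e_l\|_{\psi_w,p}\le p^{-1/2}\le\sqrt b$. By Proposition 3(a), the density $f_l$ of the $l$-th coordinate therefore has $\|f_l'\|_1\le C$. It follows that
$$\sum_{k\in\mathbb Z}f_l(x+kbh)\le\frac1{bh}+\|f_l'\|_1\le C\qquad\text{for a.e. }x .$$
So the probability that some coordinate of $\widetilde Y$ lies within $N^{-5}$ of $bh\mathbb Z$ is at most $CdN^{-5}$. Markov's inequality gives $\mathbb P(\|\widetilde Y-Y\|>N^{-5})\le N^{-8}$. Hence, whatever the $i$-th record is,
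$$\mathbb P\big([Y/b]_h\ne[\widetilde Y/b]_h\big)\le CN^{-4}.\tag{6}$$

*Step 2: one query.* Let $f_z$ and $f_{z'}$ be the densities of $\widetilde Y$ under $S^{i,z}$ and $S^{i,z'}$. Let $f^\circ$ be the density under $S^{i,z}$ given $J=i$. With $v:=\nabla\ell(w,z')-\nabla\ell(w,z)$, we have
$$f_{z'}-f_z=q\,\big(f^\circ(\cdot-v)-f^\circ\big).\tag{7}$$

Given $J=j\neq i$, the density is $f^\circ$ shifted by $\nabla\ell(w,z_j)-\nabla\ell(w,z)$. If $z_j\in\mathcal Z_0$, Proposition 3(b) shows that this density is at least $f^\circ/e$, up to an $L^1$ error of $N^{-8}$. Such indices have total probability at least $3/16$, and $3/e>1$. Therefore $f^*:=\min(f^\circ,16f_z)$ satisfies $\|f^\circ-f^*\|_1\le16N^{-8}$.

Let $F$ be given by Proposition 3(b) for $f^\circ$ and $v$, and set $r:=q(e^F-1)f^*/f_z$. We have $f^*/f_z\le16$ and $(f^*)^2/f_z\le16f^\circ$. Together with (7), this yields
$$|r|\le Cq\theta\sqrt\Lambda,\qquad\int r^2f_z\le Cq^2\theta^2,\qquad\|f_{z'}-(1+r)f_z\|_1\le CN^{-8}.\tag{8}$$
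Subtracting $\int rf_z$ from $r$ preserves (8), up to constants, so we may assume $\int rf_z=0$. For $C_0$ large, the restriction on $\beta$ gives $|r|\le1/\beta$. On frames that are not good, we set $r:=0$.

*Step 3: composition.* Define two auxiliary processes. In each round, both draw a frame, then a point $y$, and answer $[y/b]_h$. The first draws $y$ from $f_z$, and the second draws it from $(1+r)f_z$. Let $\widetilde P$ and $\widetilde Q$ be the laws of their answers.

Couple round by round, using Lemma 4, (6) and (8). This shows that $\widetilde P$ and $\widetilde Q$ are within total variation $CTN^{-4}\le\delta$ of $\mathcal A(S^{i,z})$ and $\mathcal A(S^{i,z'})$, respectively.

The likelihood ratio of the two full processes is the product of the $T$ factors $1+r$. For $x\in\{\beta,1-\beta\}$ and $|r|\le1/\beta$, Taylor's formula gives
$$(1+r)^x\le1+xr+C\beta(\beta-1)r^2.$$
By successive conditioning, the $x$-th moment of the likelihood ratio under the first process is at most $\exp(C\beta(\beta-1)Tq^2\theta^2)$. The two values of $x$ correspond to the two directions of the divergence. By data processing, both divergences between $\widetilde P$ and $\widetilde Q$ are at most $C\beta Tq^2\theta^2=C\beta Tb\mathcal S^2/n^2$. ∎

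### 3.4 Heavy-tailed gradient noise

Let $\mathcal S_g$ bound the Euclidean distance $\|\nabla\ell(w,z)-\nabla\ell(w,z')\|$ for $w\in\mathcal C$ and $z,z'\in\mathcal Z_0$, where $\mu_z(\mathcal Z_0)\ge1/2$.

**Corollary 6.** Suppose Assumption 1 and the first condition of Assumption 2 hold. Suppose also that, for some $\alpha\in(0,2]$,
$$\psi_w(\xi)\ge A^{-1}\min(1,\|\sigma\xi\|^\alpha)\qquad\text{for all }w\in\mathcal C\text{ and all }\xi.$$
Put $R_+:=\sigma\sqrt b\,\big(b/(d\Lambda^2)\big)^{1/\alpha-1/2}$. There is a constant $C'=C'(\alpha,A)$ such that, if $C'd\Lambda^2\le b\le n/8$ and $C'\mathcal S_g\sqrt\Lambda\le R_+$, then the conclusion of Theorem 5 holds for $2\le\beta\le nR_+/(C'b\,\mathcal S_g\sqrt\Lambda)$, with
$$\kappa=C'\beta\,\frac{Tb\,\mathcal S_g^2}{n^2\sigma^2}\Big(\frac{d\Lambda^2}{b}\Big)^{2/\alpha-1}.\tag{9}$$

*Proof.* Take $p:=C_0Ad\Lambda^2/b$, which is smaller than $1/A$ for $C'$ large. Then $\{\psi_w\le p\}$ lies in the ball of radius $(Ap)^{1/\alpha}/\sigma\le1/\sigma$. So Assumptions 2 and 3 hold with $\mathcal S=A^{1/\alpha}p^{1/\alpha-1/2}\mathcal S_g/\sigma$, and Theorem 5 applies. ∎

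For $\alpha=2$, (9) is, up to a constant, the guarantee of DP-SGD (Abadi et al., 2016) with added Gaussian noise of variance $\sigma^2/b$ per coordinate.

For isotropic stable noise, typical records have $\mathcal S_g\asymp\sigma\sqrt d$. After $E=Tb/n$ epochs, their privacy loss is
$$\widetilde{\mathcal O}\big(\beta\,(Ed/n)\,(d/b)^{2/\alpha-1}\big).$$
Heavier tails thus protect these records better, by a power of $b/d$.

## 4 Extension to Arbitrary Datasets

The randomness of the data was used only to produce good frames. A one-time reweighting can serve the same purpose.

Draw $u_1,\dots,u_n$ independently and uniformly from $[1/2,3/2]$, and multiply the $j$-th gradient by $u_j$ throughout training. The weights are fixed and known to the adversary, so they conceal nothing by themselves. For a fixed dataset $S$, replace the symbol by
$$\psi_w(\xi):=\frac1n\sum_{j=1}^n\min\big(1,\langle\xi,\nabla\ell(w,z_j)\rangle^2\big).\tag{10}$$
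This function always satisfies the first condition of Assumption 2, with $A=1$.

**Theorem 7.** Let $\mathcal C$ lie in a ball of radius $W$, and let $S$ be any dataset whose gradients are bounded by $G$ and $M$-Lipschitz on $\mathcal C$. Assume that (10) satisfies the second condition of Assumption 2. Let $\mathcal Z_0$ contain at least half of the records of $S$, and assume
$$\|\nabla\ell(w,z)\|_{\psi_w,p}\le\mathcal S/3\qquad\text{for all }w\in\mathcal C\text{ and }z\in\mathcal Z_0 .$$
Suppose (4) holds with $A=1$, and $C_0\mathcal S\sqrt\Lambda\le\sqrt b$. Then the conclusion of Theorem 5 holds with probability at least $1-\delta$ over the weights.

*Proof.* See Appendix B.3. ∎

## 5 Lower Bounds

### 5.1 The level $d/b$ is the right one

Consider the loss $\ell(w,z)=\langle w,z\rangle$ with $z=\sqrt V\gamma$, where $V>0$ is any random variable independent of $\gamma$. This family includes Gaussian, Student and rotationally invariant stable noise. The symbol $\psi$ does not depend on $w$, and it increases radially from $0$ to $1$.

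**Theorem 8.** There are absolute constants $c_0,c>0$ such that the following holds. Let $d\le b\le n$ with $n\ge3$, and put $p_-:=c_0d/(b\log n)$. Let $v=\Delta e_1$, where $\Delta\ge2bh$ and $\|v\|_{\psi,p_-}\le\sqrt b$. Then, for each $i$, with probability at least $1/2$ over $S$,
$$\mathrm{TV}\big(\mathcal A(S^{i,0}),\mathcal A(S^{i,v})\big)\ \ge\ c\min\Big(1,\frac{\sqrt{Tb}}n\,\|v\|_{\psi,p_-}\Big).$$

*Proof.* See Appendix B.4. ∎

When Theorem 5 applies with $\mathcal Z_0$ the ball of radius $\Delta$, inequality (2) bounds the same distance by
$$C\,\frac{\sqrt{Tb}}n\,\|v\|_{\psi,p_+}+2\delta,\qquad p_+:=\frac{C_0d\Lambda^2}b.$$
The two bounds have the same form, and their levels differ by logarithmic factors. By (3), the rate (9) is sharp up to logarithms for every $\alpha$, and up to constants for $\alpha=2$.

**Remark (Comparison with independent stable noise).** The stable model replaces $\widehat g_S$ by the full gradient plus an independent vector $b^{1/\alpha-1}\sqrt V\gamma$, where $\sqrt V\gamma$ is stable of scale $\sigma$. Conditioning on $V$, and using $\mathbb E[1/V]=C_\alpha/\sigma^2$, bounds the Kullback–Leibler loss of $T$ steps by
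$$C_\alpha\,\frac{Tb\,\mathcal S_g^2}{n^2\sigma^2}\Big(\frac1b\Big)^{2/\alpha-1}.$$
This is (9) at level $1/b$ instead of $d/b$. By Theorem 8, the model understates the squared total variation by a factor of order $(d/\log n)^{2/\alpha-1}$, until that distance saturates. The Gaussian model has no such discrepancy.

**Remark (The radius of Dupuis et al.).** Their bound in Table 1 contains the factor $d^{1-\alpha/2}$ and an unspecified radius $R$. Substitute the time $t=T\eta$ and the matching noise scale $\sigma_\alpha^\alpha=(\eta/b)^{\alpha-1}\sigma^\alpha$. For $R$, take $(\eta/b)\,\sigma b^{1/\alpha}d^{1/2-1/\alpha}$, the scale of the noise left in one step after the $d$ largest gradients are removed. Their expression then becomes (9) without logarithms. The comparison is formal, since their theorem concerns injected noise.

### 5.2 Small batches give no privacy

**Theorem 9.** Suppose that, for $z\sim\mu_z$, the gradient $\nabla\ell(w_0,z)$ has a density bounded by $\sigma_0^{-d}$. Assume
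$$3b\log n\le d\log\big(\sigma_0/(bh)\big).$$
Then, for every dataset $S$, every $i$, and every $z$ outside a set of $\mu_z$-measure at most $n^{-b}$, there is an event $E$ with
$$\mathcal A(S^{i,z})(E)\ge b/n,\qquad\mathcal A(S)(E)=0 .$$

*Proof.* Under $S$, the first answer takes at most $n^b$ values. Let $E$ be the event that it takes none of them.

Fix one of these values, and fix the other $b-1$ members of a batch containing $i$. Under $S^{i,z}$, this batch produces that value only if $\nabla\ell(w_0,z)$ lies in a given cube of side $bh$. There are at most $n^{2b}$ such cubes, and their union has probability at most $n^{2b}(bh/\sigma_0)^d\le n^{-b}$. For every other $z$, the event $E$ occurs whenever $i\in\Omega_0$. ∎

For $h\le\sigma_0n^{-4}$, the hypothesis holds for all $b\le d$. No $(\varepsilon,\delta)$ guarantee with $\delta<b/n$ is then possible, for any $\varepsilon$.

## 6 Conclusion

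At finite precision, mini-batch sampling protects the whole trajectory of SGD once the batch size exceeds the dimension by logarithmic factors. The protection is governed by the symbol of the gradient noise at level $d/b$. For light tails, this agrees with the Gaussian model. For heavy tails, the protection improves with $b/d$, but it is polynomially weaker in $d$ than the stable model predicts.

**Limitations & future works.** The guarantees depend on non-degenerate gradient noise and cover only the records in $\mathcal Z_0$. A logarithmic gap remains between the levels $p_-$ and $p_+$. The lower bounds use published gradients, so they do not exclude better guarantees for the last iterate alone. They also do not address computationally bounded adversaries.

## Appendix A: Technical Lemmas

The first lemma says that a Bernoulli sum with many terms is nearly invariant under most of its own steps.

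**Lemma 10.** Let $f$ be the density of $Y=\sum_{j\le m}\epsilon_ja_j+\rho\gamma$. Let $\pi$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $\sqrt f$. Then
$$\sum_{j\le m}\int\big(1-\cos\langle\xi,a_j\rangle\big)\,\mathrm d\pi(\xi)\le d\log\Big(1+\frac{\sum_j\|a_j\|^2}{4d\rho^2}\Big),\qquad\int\|\xi\|^2\,\mathrm d\pi\le\frac d{4\rho^2}.$$

*Proof.* By independence of the coins and the capacity bound for the Gaussian channel, the mutual informations satisfy
$$\sum_jI(\epsilon_j;Y)\le I(\epsilon_1,\dots,\epsilon_m;Y)\le\frac d2\log\Big(1+\frac{\sum_j\|a_j\|^2}{4d\rho^2}\Big).$$

Fix $j$, and let $f^0,f^1$ be the densities of $Y$ given $\epsilon_j=0,1$. The Kullback–Leibler divergence dominates the squared $L^2$ distance between square roots. Hence
$$I(\epsilon_j;Y)\ge\tfrac12\|\sqrt{f^0}-\sqrt f\|_2^2+\tfrac12\|\sqrt{f^1}-\sqrt f\|_2^2\ge\tfrac14\|\sqrt{f^0}-\sqrt{f^1}\|_2^2 .$$
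Convolution with the law of $\epsilon_ja_j$ maps $(f^0,f^1)$ to $(f,f(\cdot-a_j))$. By data processing and Plancherel's identity, the right-hand side is therefore at least $\frac12\int(1-\cos\langle\xi,a_j\rangle)\,\mathrm d\pi$. Summing over $j$ proves the first claim.

For the second, $\int\|\xi\|^2\,\mathrm d\pi=\|\nabla\sqrt f\|_2^2$ is a quarter of the Fisher information of $f$. By convexity, that information is at most $d/\rho^2$. ∎

The second lemma turns a constant amount of invariance along $a$ into an exponentially accurate integration by parts with respect to one coin.

**Lemma 11.** Let $K\ge16$ and $a\in\mathbb R^d$. Let $Y_1,\dots,Y_{2K}$ be independent, with densities $f_k$ and sum $U$. Suppose that the numbers
$$\delta_k:=\sup_{|t|\le1}\|f_k(\cdot-ta)-f_k\|_1$$
have average at most $1/8$. Let $\epsilon$ be an independent fair coin. Then there is a function $\omega:\mathbb R^d\to[0,2]$ such that, for all $\varphi\in\mathcal C^1_b(\mathbb R^d)$,
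$$\Big|\mathbb E\langle a,\nabla\varphi(U+\epsilon a)\rangle-\mathbb E\big[2(2\epsilon-1)\,\omega(U)\,\varphi(U+\epsilon a)\big]\Big|\le Ce^{-K/64}\big(\|\varphi\|_\infty+\|\langle a,\nabla\varphi\rangle\|_\infty\big).$$

*Proof.* We may assume $a\neq0$.

*Step 1: uniform components.* Write $Y_k=\widehat Y_k+s_ka$, where $s_k$ is the fractional part of $\langle Y_k,a\rangle/\|a\|^2$. Let $q_k$ be the conditional density of $s_k$ on $[0,1)$ given $\widehat Y_k$. The quantity $\mathbb E\|q_k-1\|_{L^1[0,1]}$ is the $L^1$ distance between $f_k$ and its average over the segments $\widehat y+[0,1)a$. Hence
$$\mathbb E\|q_k-1\|_{L^1[0,1]}\le\int_{-1}^1\|f_k(\cdot-ta)-f_k\|_1\,\mathrm dt\le2\delta_k .$$
So $D_k:=\int_0^1(1-q_k)_+$ has mean at most $\delta_k$.

For $x,y\ge0$ we have $xy\ge1-(1-x)_+-(1-y)_+$. Consequently,
$$q_{2l-1}*q_{2l}\ \ge\ \tfrac12-D_{2l-1}-D_{2l}\qquad\text{on }[\tfrac12,\tfrac32].$$
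Thus $Y_{2l-1}+Y_{2l}$ has the law of $V_l+\chi_l\zeta_la$. Here $\chi_l\in\{0,1\}$, the variable $\zeta_l$ is uniform on $[0,1]$ and independent of $(V_l,\chi_l)$, and
$$\mathbb P(\chi_l=1)\ge\tfrac12-\delta_{2l-1}-\delta_{2l}.$$

Take these representations independent over $l$, and put $L:=\lfloor K/8\rfloor$. Since $\sum_l\mathbb E\chi_l\ge K/4$, Hoeffding's inequality gives $\sum_l\chi_l\ge L$ except with probability $e^{-K/32}$. Collecting the first $L$ uniform variables that occur, we can realize
$$U=V+\chi\zeta a,\qquad\chi\in\{0,1\},\qquad\mathbb P(\chi=0)\le e^{-K/32}.$$
Here $\zeta$ is a sum of $L$ independent uniform variables, and is independent of $(V,\chi)$.

*Step 2: integration by parts.* Put $\Phi(y):=\varphi(y+a)-\varphi(y)$. Integrating over one of the $L$ uniform variables gives
$$\mathbb E\big[\chi\,\langle a,\nabla\varphi(V+(\zeta+\epsilon)a)\rangle\big]=\mathbb E\big[\chi\,\Phi(V+\zeta'a)\big],\tag{11}$$
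where $\zeta'$ is $\epsilon$ plus the other $L-1$ uniform variables.

Let $\vartheta_L$ be the density of a sum of $L$ uniform variables. Then $\zeta'$ has density $\frac12(\vartheta_{L-1}(s)+\vartheta_{L-1}(s-1))$. The B-spline recursion (de Boor, 1972) states that
$$(L-1)\,\vartheta_L(s)=s\,\vartheta_{L-1}(s)+(L-s)\,\vartheta_{L-1}(s-1).$$
So, on $[L/4,3L/4]$, the ratio of the density of $\zeta'$ to that of $\zeta$ is at most $2$. Let $\varpi$ equal this ratio on that interval, and $0$ elsewhere.

By Hoeffding's inequality, $\zeta'$ leaves the interval with probability at most $2e^{-L/8}$. Up to an error of $4e^{-L/8}\|\varphi\|_\infty$, the right-hand side of (11) therefore equals
$$\mathbb E[\chi\,\varpi(\zeta)\,\Phi(U)]=\mathbb E[\omega(U)\,\Phi(U)],\qquad\omega(U):=\mathbb E[\chi\,\varpi(\zeta)\mid U].$$
Finally, $\Phi(U)=\mathbb E[2(2\epsilon-1)\varphi(U+\epsilon a)\mid U]$, and the event $\{\chi=0\}$ contributes at most $e^{-K/32}\|\langle a,\nabla\varphi\rangle\|_\infty$. ∎

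## Appendix B: Omitted Proofs

### B.1 Proof of Proposition 3

For $0\le k\le2K$, let $Y_k:=\sum_{j\in\mathcal G_k}\epsilon_ja_j+\rho\gamma_k$, with independent Gaussian vectors $\gamma_k$. Put $U:=Y_1+\dots+Y_{2K}$. Then $Y:=Y_0+U$ has density $f$.

*Step 1: most vectors of $\mathcal G_0$ are masked by $U$.* For $k\ge1$, let $f_k$ be the density of $Y_k$, and let $\pi_k$ be the measure of Lemma 10. That lemma gives
$$\int\psi^{(k)}\,\mathrm d\pi_k\le\frac{24\,d\Lambda}m\le\tau,\qquad\pi_k\big(\|\xi\|>N^{12}\big)\le N^{-3}\le\tau .$$
By the lower bound in (5),
$$\int_{\|\xi\|\le N^{12}}\psi\,\mathrm d\pi_k\le2B\tau.\tag{12}$$

Define $\mathcal E_k(a):=\int\min(4,\langle\xi,a\rangle^2)\,\mathrm d\pi_k(\xi)$. By the Cauchy–Schwarz inequality and Plancherel's identity, for $|t|\le1$,
$$\|f_k(\cdot-ta)-f_k\|_1\le2\,\|\sqrt{f_k}(\cdot-ta)-\sqrt{f_k}\|_2\le2\sqrt{\mathcal E_k(a)}.\tag{13}$$
We use the elementary inequality
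$$\min(4,x^2)\le8\Big(1-\frac{\sin x}x\Big)=8\int_0^1(1-\cos tx)\,\mathrm dt.$$
Combine it with the upper bound in (5), Assumption 2 and (12), and use $\psi^{(0)}\le2$ when $\|\xi\|>N^{12}$. This gives
$$\frac1{|\mathcal G_0|}\sum_{j\in\mathcal G_0}\mathcal E_k(a_j)\le8\int\!\!\int_0^1\psi^{(0)}(t\xi)\,\mathrm dt\,\mathrm d\pi_k(\xi)\le8\,(2AB^2\tau+3\tau)\le40AB^2\tau .$$

Call $j\in\mathcal G_0$ *light* if the average of $\mathcal E_k(a_j)$ over $1\le k\le 2K$ is at most $1/256$. By Markov's inequality, the fraction of indices in $\mathcal G_0$ that are not light is at most $10240AB^2\tau$. By (13) and Jensen's inequality, every light $a_j$ satisfies the hypothesis of Lemma 11. Let $\omega_j$ be the resulting function.

*Step 2: the light vectors represent $v$ with small coefficients.* Let $\Gamma:=\sum_{j\text{ light}}a_ja_j^\top$. Suppose $\|\xi\|\le2$ and $\psi(\xi)>p$. By (5) and $1-\cos x\le\min(2,x^2/2)$,
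$$\frac{\xi^\top\Gamma\xi}{2|\mathcal G_0|}\ge\frac pB-\tau-20480AB^2\tau\ge\frac p{2B},\qquad\text{so}\qquad\xi^\top\Gamma\xi\ge\frac{bp}{2B}.\tag{14}$$
This applies whenever $\|\xi\|=2$, so $\Gamma$ is invertible.

We may assume $v\ne0$. Along any ray from the origin, take the first point $\xi$ at which either $\|\xi\|=2$ or $|\langle\xi,v\rangle|=2\sqrt p\,\|v\|_{\psi,p}$. In both cases $\psi(\xi)>p$, so (14) applies. Therefore
$$v^\top\Gamma^{-1}v=\sup_{\xi\ne0}\frac{\langle\xi,v\rangle^2}{\xi^\top\Gamma\xi}\le8B\theta^2 .$$
For light $j$, set $\lambda_j:=\langle a_j,\Gamma^{-1}v\rangle$. Then $v=\sum_j\lambda_ja_j$ and $\sum_j\lambda_j^2\le8B\theta^2$.

*Step 3: an approximate score.* Let $\varphi_0$ be smooth and compactly supported, with $|\varphi_0|\le1$. For each light $j$, apply Lemma 11 to
$$\varphi(y):=\mathbb E\,\varphi_0(y+Y_0-\epsilon_ja_j).$$
The Gaussian part of $Y_0$ gives $\|\langle a_j,\nabla\varphi\rangle\|_\infty\le3N/\rho$. Since $e^{-K/64}\le N^{-23}$, the error in the lemma is at most $N^{-10}$. Multiplying by $\lambda_j$ and summing, we obtain
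$$\big|\mathbb E\langle v,\nabla\varphi_0(Y)\rangle-\mathbb E[\varphi_0(Y)H]\big|\le\theta N^{-9},\qquad H:=\sum_{j\text{ light}}2\lambda_j\,\omega_j(U)\,(2\epsilon_j-1).$$

The coins of $\mathcal G_0$ are independent of $U$. Given $U$, the variable $H$ is thus a Rademacher sum with variance at most $128B\theta^2$. This is why no factor of $d$ appears.

By Hoeffding's inequality, $|H|\le C\theta\sqrt\Lambda$ except with probability $N^{-20}$. Let $\bar H$ equal $H$ when this bound holds, and $0$ otherwise. By Cauchy–Schwarz, $\mathbb E|H-\bar H|\le\theta N^{-9}$. Put $s(y):=\mathbb E[\bar H\mid Y=y]$. Taking the supremum over $\varphi_0$ gives
$$|s|\le C\theta\sqrt\Lambda,\qquad\int s^2f\le C\theta^2,\qquad\|\langle v,\nabla f\rangle+sf\|_1\le2\theta N^{-9}.\tag{15}$$
Claim (a) follows.

*Step 4: integration along the shift.* Assume $|s|\le1$. Put $f^t:=f(\cdot-tv)$, $s^t:=s(\cdot-tv)$ and $F^t:=\int_0^ts^u\,\mathrm du$. By (15),
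$$\partial_tf^t=s^tf^t+\mathrm{err}^t,\qquad\|\mathrm{err}^t\|_1\le2\theta N^{-9}.$$
For $t\le1$, variation of constants gives
$$\|f^t-e^{F^t}f\|_1=\Big\|\int_0^te^{F^t-F^u}\,\mathrm{err}^u\,\mathrm du\Big\|_1\le N^{-8}.$$
Let $F:=F^1$. By Jensen's inequality and $f\le e\cdot e^{F^t}f$,
$$\int F^2f\le e\int_0^1\!\!\int(s^t)^2e^{F^t}f\,\mathrm dy\,\mathrm dt\le e\int s^2f+e\,\|s\|_\infty^2N^{-8}\le C\theta^2 .$$
This proves (b). ∎

### B.2 Proof of Lemma 4

We use the following consequence of the Chernoff bounds. Let $\bar X$ be the average of at least $m$ independent variables in $[0,2]$. Then, for $t>0$,
$$\mathbb P\big(\bar X\notin[\tfrac12\mathbb E\bar X-t,\ 2\,\mathbb E\bar X+t]\big)\le2e^{-cmt}.\tag{16}$$

Fix $i$ and a frame. Its pairs of records are i.i.d. with law $\mu_z\otimes\mu_z$. Define
$$X_j(w,\xi):=\big(1-\cos\langle\xi,a_j(w)\rangle\big)\,\mathbf 1\{z_{i_j},z_{i_j'}\in\mathcal Z_1\}.$$
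The mean of $X_j(w,\xi)$ is within $2/n$ of $\psi_w(\xi)$. On the set $\mathcal C\times\{\|\xi\|\le N^{12}\}$, the function $X_j$ is $2N$-Lipschitz in $\xi$ and $2MN^{12}$-Lipschitz in $w$.

Take a net of this set with mesh $WN^{-15}$ in $w$ and $N^{-3}$ in $\xi$. It can be chosen with at most $e^{32d\Lambda}$ points. Since $MW\le N$, passing to the net changes $X_j$ and its mean by at most $CN^{-2}$.

Apply (16) with $t=\tau/2$ to every group and every point of the net. The approximation errors total at most $C/n\le\tau/2$. Since $m\tau/(d\Lambda)$ is large, the event that all records lie in $\mathcal Z_1$ and yet (5) fails for some $w$ has probability at most $N^{-10}$.

There are at least $n/2$ spare records. By Hoeffding's inequality, fewer than a quarter of them lie in $\mathcal Z_0$ with probability at most $e^{-n/16}\le N^{-10}$.

Now average over the frame and apply Markov's inequality. The event that all records lie in $\mathcal Z_1$, while the proportion of frames that are not good exceeds $N^{-4}$, has probability at most $2N^{-6}$. A union bound over $i$ costs $2nN^{-6}\le\delta/2$. Finally, some record lies outside $\mathcal Z_1$ with probability at most $\delta/2$. ∎

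### B.3 Proof of Theorem 7

Rescale so that $\min(\sigma,h)=1$, and define $a_j(w)$ with the weighted gradients. Then $\|a_j(w)\|\le3N$. Any two weighted gradients of records in $\mathcal Z_0$ are within $\mathcal S$ of each other in the noise norm. Moreover, at least $n/2-2b\ge n/4$ spare records lie in $\mathcal Z_0$. The proof of Theorem 5 therefore applies, once (5) is verified with the probabilities of Lemma 4.

Write $\phi(x):=\min(1,x^2)$, and let $u,u'$ be independent weights. We have
$$|\mathbb Ee^{\mathrm iux}|=\Big|\frac{\sin(x/2)}{x/2}\Big|\le1-c\,\phi(x),\qquad1-\cos(y-y')\le2(1-\cos y)+2(1-\cos y').$$
These two facts give
$$c\,\big(\phi(x)+\phi(x')\big)\le\mathbb E\big[1-\cos(ux-u'x')\big]\le C\,\big(\phi(x)+\phi(x')\big).\tag{17}$$

Fix $i$, $w$, $\xi$ and a group. Its records are sampled without replacement from the $n-1$ records other than $z_i$. The bound (16) remains valid for such samples (Hoeffding, 1963, Theorem 4). Take $t$ to be a small constant times $\tau$. Except with probability $2e^{-cm\tau}$, the group average of $\phi(\langle\xi,\nabla\ell(w,z_j)\rangle)$ is within a factor $2$ of $\psi_w(\xi)$, up to an additive error $t+2/n$.

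Given the frame, different pairs have independent weights. A second application of (16), together with (17), gives (5) at $(w,\xi)$ with an absolute constant $B$ and additive error $\tau/2$, except with probability $4e^{-cm\tau}$. This fixes $B$.

Both $\psi_w$ and the empirical symbols vary by at most $CN^{-2}$ across a cell of the net of Appendix B.2. The same union bound and Markov argument, now over the weights, complete the proof. ∎

### B.4 Proof of Theorem 8

Let $1/s$ be the radius at which $\psi$ equals $p_-$, and put $R:=s\sqrt{bp_-}$. Then $\|v\|_{\psi,p_-}/\sqrt b=\Delta/R$, so $2bh\le\Delta\le R$. Since
$$\psi(\xi)\ge1-\mathbb Ee^{-V\|\xi\|^2/2}\ge\tfrac13\,\mathbb E\min(1,V\|\xi\|^2),$$
we have
$$\mathbb E\min(1,V/s^2)\le3p_-.\tag{18}$$

*Step 1: the statistic.* For $j\ne i$, write $z_j=\sqrt{V_j}\gamma_j$. Let $\mathbf g\in\mathbb R^{n-1}$ collect the first coordinates of the $\gamma_j$. Let $\mathbf G$ be the $(d-1)\times(n-1)$ matrix of their other coordinates. For a batch $\Omega$, put $x_j:=\sqrt{V_j}\,\mathbf 1\{j\in\Omega\}$.

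Write $b$ times the answer as $(y_1,y_\perp)$. For a given batch, $y_\perp$ is the same under both datasets, and $\|y_\perp-\mathbf Gx\|\le\sqrt d\,R$.

We use the restricted isometry property of Gaussian matrices (Baraniuk et al., 2008). There is an absolute constant $c_1\in(0,1)$ such that, with $k:=\lfloor c_1d/\log n\rfloor$ and with probability at least $0.99$,
$$\|\mathbf Gu\|\ge\tfrac12\sqrt d\,\|u\|\qquad\text{for all }2k\text{-sparse }u.\tag{19}$$
The statement is trivial when $k=0$. Let $\widehat x$ minimize $\|y_\perp-\mathbf Gu\|$ over $k$-sparse vectors $u$, and define
$$Z:=y_1-\langle\mathbf g,\widehat x\rangle.$$

*Step 2: the statistic removes the large gradients.* Condition on $i\in\Omega$, and consider the dataset $S^{i,0}$. Split $x=x^++x^-$, where $x^+$ keeps the entries with $V_j>s^2$. Take $c_0:=c_1/300$. By (18),
$$\mathbb E\,|\operatorname{supp}x^+|\le3bp_-\le\frac{k+1}{100},\qquad\mathbb E\|x^-\|^2\le3R^2,\qquad\mathbb E\|\mathbf Gx^-\|^2\le3dR^2 .$$
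By Markov's inequality, the following all hold with probability at least $0.96$: the bound (19), the $k$-sparsity of $x^+$, $\|x^-\|\le CR$, and $\|\mathbf Gx^-\|\le C\sqrt d\,R$. On this event, the minimality of $\widehat x$ gives
$$\tfrac12\sqrt d\,\|\widehat x-x^+\|\le\|\mathbf G(\widehat x-x^+)\|\le2\|y_\perp-\mathbf Gx^+\|\le C\sqrt d\,R .$$
Hence $\|x-\widehat x\|\le CR$.

The Gaussian vector $\mathbf g$ is independent of $(x,\widehat x)$, and $|Z-\langle\mathbf g,x-\widehat x\rangle|\le bh$. So $|Z|\le C_*R$ with probability at least $0.9$, for an absolute constant $C_*\ge1$. By Markov's inequality, with probability at least $1/2$ over $(V_j,\gamma_j)_{j\ne i}$,
$$\mathbb P_\Omega\big(|Z|\le C_*R\ \big|\ i\in\Omega\big)\ge\tfrac12 .$$
Fix such a realization.

*Step 3: the test.* Use the same batch for both datasets. Replacing the record $0$ by $v$ leaves $Z$ unchanged if $i\notin\Omega$. Otherwise, it increases $Z$ by at least $\Delta-bh\ge\Delta/2$.

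Clip $Z$ to $[-2C_*R,2C_*R]$ and rescale it to a statistic $\bar Z\in[0,1]$. Its means $m_0$ and $m_1$ under the two datasets satisfy
$$m_1-m_0\ge\frac bn\cdot\frac{\Delta}{16\,C_*R}.$$
From each answer, generate a coin with success probability $\frac12\big(1+\bar Z-\frac{m_0+m_1}2\big)$. The loss is linear, so the $T$ coins are independent. Their success probabilities under the two datasets are $\frac12\mp\frac{m_1-m_0}4$. A majority vote distinguishes these cases with advantage at least $c\min(1,(m_1-m_0)\sqrt T)$. Since $b\Delta/R=\sqrt b\,\|v\|_{\psi,p_-}$, this is the claimed bound. ∎
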